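# Beyond the equiangular tight frame: Ramanujan graphs in the compression of two-layer networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amani, Bombari, Mondelli, Pukdee and Rini reduced the compression of a wide random two-layer network with Gaussian inputs to an optimization over $M$ unit vectors. They conjectured that the simplex equiangular tight frame (ETF) is optimal for ReLU, and asked for which activations this is true. We study this question when the dimension is at least $M$ and the output coefficients are arbitrary reals. For polynomial activations with nonzero mean and degree at most five, we prove that the ETF is asymptotically optimal if and only if the activation's kernel lies above its tangent at zero. Our main result describes what replaces the ETF. For every $D\ge3$, we give a one-parameter family of quartic activations crossing this boundary, and determine the optimal loss to first order in the distance past it. Close to the boundary, every wide near-optimal network is, up to a small fraction of its neurons, close to the embedding of a locally tree-like $D$-regular graph. Ramanujan graphs attain the first-order optimum, and the Alon–Boppana bound shows that nothing does better. For a quartic that depends on $M$, the exact optimizers are precisely the frames of $D$-regular one-sided Ramanujan graphs, provided $M$ is large and such a graph exists.

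## I. Introduction

A wide two-layer network with i.i.d. centered weights computes an almost constant function of a Gaussian input. As shown in [1], compressing it to $M$ neurons then amounts to maximizing the *limit objective*
$$\tilde R(V)=\mathbf 1^\top G^+\mathbf 1,\qquad G_{ij}=g(\langle v_i,v_j\rangle),\tag{1}$$
over unit vectors $v_1,\dots,v_M$, where $g$ is the kernel of the activation. The *ETF conjecture* of [1] says that, for ReLU, the maximum is attained when $\langle v_i,v_j\rangle=-1/(M-1)$ for all $i\ne j$. It is proved there for $M=2$, and other activations are left as an open direction. We take up that direction:

> *For which activations is the ETF the best compressed network, and what takes its place when it is not?*

**Main contributions.** Let $\varphi(t)=g(t)-g(0)-g'(0)t$. We assume throughout that $g(0)>0$ and that the dimension is at least $M$.

1. If $\varphi$ is negative somewhere on $[-1,0]$, the ETF loses a constant factor at large widths. The converse holds for polynomials of degree at most five. We also give a condition under which the ETF is optimal at every width, which covers ELU and squared ReLU (Theorem 1).
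2. For $\varphi(t)=t^2(t+s)^2+\eta t^3$ with $s=1/(2\sqrt{D-1})$ and an integer $D\ge3$, the best improvement over the ETF in normalized loss is $(D+o(1))s^3\eta$ as $\eta\downarrow0$. For small $\eta$, wide near-optimal networks must look locally like the $D$-regular tree at most neurons (Theorem 2).
3. For a quartic tuned to a large width $M$, the maximizers of (1) are exactly the frames of the $D$-regular one-sided Ramanujan graphs on $M$ vertices, if there is one (Theorem 3).

The second result shows that a fixed low-degree activation can force intricate graph structure on its best compression. The main difficulty in the lower bounds is that (1) allows unbounded coefficients of either sign, so the pair interactions cannot be bounded one at a time.

**Related work.** Narrow students of orthonormal teachers are studied in [2]. For equal coefficients and convex increasing potentials, optimality of the simplex is classical. Our supporting-line argument is the degree-one case of the linear programming method of [3].

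For signed coefficients, the closest result is Vybíral's strengthening of the Welch bound [4], [5]: $A\circ A\succeq J/M$ for every $M\times M$ correlation matrix $A$. See [6] for extensions. The analogous inequality fails for general nonnegative positive definite kernels [7]. We extend Vybíral's bound to certain kernels with odd terms by using Tsirelson's Clifford representation of vectors [8].

Representing graphs by two-distance sets goes back to [9], and passing from Gram matrices to graphs of bounded spectral radius is standard for equiangular lines [10]. We use the Alon–Boppana bound [11] in the irregular form due to Hoory and Jiang [12], [13], the rigidity theorem of [14], and the Ramanujan graphs of [15]. Such graphs have been chosen by design as sparsity patterns for networks [16]. Here they are forced by minimizing the loss.

**Notation.** $I$ and $J$ are the identity and all-ones matrices, and $\circ$ is the entrywise product. Vectors and tensors carry the Euclidean norm. A simple graph $H$ is identified with its adjacency matrix. It has $e(H)$ edges and eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. We call a $D$-regular graph *Ramanujan* if $\lambda_2\le2\sqrt{D-1}$, with no condition on its least eigenvalue.

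## II. Problem formulation

The target and the compressed network are
$$f_W(x)=\frac1N\sum_{n=1}^Na_n\sigma(\langle w_n,x\rangle),\qquad f_V(x)=\frac1M\sum_{i=1}^Mb_i\sigma(\langle v_i,x\rangle),$$
with unit weight vectors in $\mathbb R^d$. The loss is $L=\mathbb E(f_W(X)-f_V(X))^2$ for $X\sim\mathcal N(0,I)$. Let $\hat\sigma_k$ be the orthonormal Hermite coefficients of $\sigma$, and put $c_k=\hat\sigma_k^2$. Then
$$g(t)=\sum_{k\ge0}c_kt^k,\qquad \varphi(t)=\sum_{k\ge2}c_kt^k,\qquad |\varphi(t)|\le\varphi(1)t^2\ \text{ on }[-1,1].$$
Every polynomial with nonnegative coefficients is the kernel of a polynomial activation of the same degree. Our assumptions are the following.

- **(A-σ)** $\sigma$ is square integrable for the Gaussian measure, and $c_0>0$.
- **(A-d)** $d\ge M$, so every $M\times M$ correlation matrix occurs as a Gram matrix.
- **(A-W)** As in [1], the $w_n$ are i.i.d. and centered, with sub-Gaussian norm $O(d^{-1/2})$. The $a_n$ are i.i.d., bounded and independent of the $w_n$, with mean $\mu_a\ne0$.

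The last assumption is used only in Lemma 1(c).

A *configuration* consists of unit vectors $v_1,\dots,v_M$, with Gram matrix $A$, and real numbers $b_i$ with $\sum_ib_i=M$. For a function $\phi$, set
$$K_\phi=\frac1M\sum_{i,j}b_ib_j\phi(A_{ij}),\qquad T_k=\sum_ib_iv_i^{\otimes k}.$$
Then $K_{t^k}=\|T_k\|^2/M\ge0$. The *energy* is $K=K_{g-c_0}\ge K_\varphi$. We write $\kappa_M$ for its infimum over configurations of width $M$.

**Lemma 1 (Energy and loss).**

(a) $1/\tilde R(V)=c_0+\frac1M\min_bK$.

(b) $\kappa_M$ converges to $\kappa:=\inf_M\kappa_M$.

(c) If $M\to\infty$ and $M=o(\min(N,d))$, then $M\inf_{f_V}L\to\mu_a^2\kappa$ in probability.

*Proof.* (a) Since $G\succeq c_0J$, the vector $\mathbf 1$ lies in the range of $G$. Hence $1/\tilde R=\min\{\beta^\top G\beta:\mathbf 1^\top\beta=1\}$. Substitute $\beta=b/M$.

(b) Take $\ell=\lfloor M/m\rfloor$ mutually orthogonal copies of a configuration of width $m$. Multiply the coefficients by $M/(\ell m)$ and pad with zero coefficients. This multiplies the energy by $M/(\ell m)$, so $\limsup_M\kappa_M\le\kappa_m$ for every $m$.

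(c) Let $\bar f$ be the constant $\mu_a\hat\sigma_0$. Since $\mathbb E\langle w_1,w_2\rangle=0$,
$$\mathbb E\|f_W-\bar f\|_{L^2}^2\le\frac{g(1)\,\mathbb Ea_1^2}{N}+\mu_a^2\varphi(1)\,\mathbb E\langle w_1,w_2\rangle^2=O\Big(\frac1N+\frac1d\Big).$$
The squared distance from $\bar f$ to the span of the neurons of $V$ is $\mu_a^2c_0(1-c_0\tilde R(V))$. By (a), its infimum is $\mu_a^2c_0\kappa_M/(Mc_0+\kappa_M)$. The triangle inequality finishes the proof. ∎

Thus maximizing (1) is the same as minimizing $K$, and $\kappa$ is the normalized optimal compression loss.

## III. Scaling coefficients of arbitrary sign

Let $P$ denote the number of positive coefficients of a configuration. We call a power series $\phi$ with nonnegative summable coefficients *admissible* if every configuration satisfies
$$K_\phi\ge\phi(1)\,M/P.\tag{2}$$
Convergent nonnegative combinations of admissible series are admissible.

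**Lemma 2 (A signed Welch bound).** If $p$ is a polynomial with nonnegative coefficients and $m\ge0$ is an integer, then $\phi(t)=p(t)^2(1+t^m)$ is admissible. In particular, so is $p^2$.

*Proof.* Assume $p\neq0$. By the Schur product theorem, there are unit vectors $\xi_i,z_i\in\mathbb R^M$ with $\langle\xi_i,\xi_j\rangle=p(A_{ij})/p(1)$ and $\langle z_i,z_j\rangle=A_{ij}^m$.

Choose traceless Hermitian matrices $\gamma_1,\dots,\gamma_M$ of size $2n$ that anticommute and square to $I$, for instance tensor products of Pauli matrices. Put $\gamma(z)=\sum_az_a\gamma_a$. Then
$$\Pi_i=\xi_i\xi_i^\top\otimes\tfrac12\big(I+\gamma(z_i)\big)$$
is an orthogonal projection of rank $n$, and $\operatorname{tr}\Pi_i\Pi_j=n\,\phi(A_{ij})/\phi(1)$.

The matrix $Y=\sum_ib_i\Pi_i$ has trace $Mn$ and at most $Pn$ positive eigenvalues. These eigenvalues sum to at least $Mn$. By Cauchy–Schwarz,
$$nMK_\phi/\phi(1)=\operatorname{tr}Y^2\ge(Mn)^2/(Pn).\qquad∎$$

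**Lemma 3 (Two admissible classes).** The series $\varphi$ is admissible in each of these cases:

(i) $\sum_{k=2}^n(-1)^kc_k\ge0$ for every $n\ge2$;

(ii) $\varphi$ has degree at most five, and $\varphi\ge0$ on $[-1,0]$.

*Proof.* (i) Go through the odd degrees $k\ge3$ in increasing order, and match the mass $c_k$ with unused mass at even degrees $2\le j<k$. The hypothesis says that enough mass is available. This writes $\varphi$ as a nonnegative combination of terms $t^j$ and $t^j(1+t^{k-j})$ with $j$ even.

(ii) It suffices to write $u=\varphi/t^2$ as a nonnegative combination of the polynomials of Lemma 2. Subtracting $\min_{[-1,0]}u\in[0,u(0)]$ keeps the coefficients nonnegative. So we may assume that $u(-s)=0$ for some $s\in[0,1]$.

If $s<1$, this zero is an interior minimum on $[-1,1]$, hence a double zero. Then $u=(t+s)^2(\alpha+\beta t)$ with $\alpha\ge\beta\ge0$, and $\alpha+\beta t=(\alpha-\beta)+\beta(1+t)$.

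If $s=1$, write $u=(1+t)r$ with $r=r_0+r_1t+r_2t^2$. When $r_1<0$, use
$$u=-r_1(1+t^3)+(r_0+r_1)(1+t)+(r_1+r_2)t^2(1+t),$$
where $r_0+r_1$ and $r_1+r_2$ are coefficients of $u$. When $r_1\ge0$, subtracting the minimum of $r$ as above writes $r$ as a nonnegative combination of $1$, $1+t$ and some $(t+s')^2$ with $s'\in[0,1]$. Each of these, multiplied by $1+t$, has the required form. ∎

## IV. Graph frames and the ETF region

The ETF belongs to a family of configurations indexed by regular graphs. Let $H$ be $D$-regular on $M\ge2$ vertices, let $s\in(0,1]$, and define
$$A_H=\frac{I-sH+\theta J}{1+\theta},\qquad\theta=\frac{sD-1}{M}.\tag{3}$$

**Lemma 4 (Graph frames).** $A_H$ is a correlation matrix if and only if $\lambda_2(H)\le1/s$. In that case, the configuration with Gram matrix $A_H$ and $b=\mathbf 1$, called the *frame of $H$*, has energy
$$K=\varphi(1)+D\,\varphi\Big(\frac{\theta-s}{1+\theta}\Big)+(M-1-D)\,\varphi\Big(\frac{\theta}{1+\theta}\Big).\tag{4}$$
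For fixed $D$ and $s$, this tends to $\varphi(1)+D\varphi(-s)$ as $M\to\infty$.

*Proof.* The matrix $A_H$ has unit diagonal, annihilates $\mathbf 1$, and acts on $\mathbf 1^\perp$ as a positive multiple of $I-sH$. Since $A_H\mathbf 1=0$, we have $K_t=0$, which gives (4). The last term of (4) is $O(1/M)$. ∎

The ETF is the frame of the empty graph. With $t_M=-1/(M-1)$, its energy satisfies
$$K_{\rm ETF}=\varphi(1)+(M-1)\varphi(t_M)\le\varphi(1)\frac{M}{M-1},\qquad K_{\rm ETF}\to\varphi(1).\tag{5}$$
We say that the ETF is *asymptotically optimal* if $\kappa=\varphi(1)$.

**Theorem 1 (The ETF region).**

(a) If $\varphi(-s)<0$ for some $s\in(0,1]$, then $\kappa\le\varphi(1)+\varphi(-s)$, and the ETF is suboptimal for all large $M$.

(b) If $\varphi$ is admissible, the ETF is asymptotically optimal. It maximizes (1) for every $M\ge2$ if, in addition, $g$ is convex and nondecreasing on $[-1,1]$. It maximizes (1) for all large $M$ if, instead, the additional conditions are $c_1>0$ and $\varphi>0$ on $[-1,0)$.

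(c) For a polynomial activation of degree at most five, the ETF is asymptotically optimal if and only if $\varphi\ge0$ on $[-1,0]$.

*Proof.* For (a), apply Lemma 4 to perfect matchings.

For (b), inequalities (2) and (5) give $\kappa=\varphi(1)$. They also show that no configuration with $P\le M-1$ beats the ETF. So let all $b_i$ be positive. Suppose that an affine function $\ell$ with nonnegative slope lies below $g-c_0$ on $[-1,1]$ and touches it at $t_M$. Drop the off-diagonal terms of $K_{g-c_0-\ell}$, and use $\sum_ib_i^2\ge M$ and $K_t\ge0$. This gives
$$K=K_{g-c_0-\ell}+K_\ell\ge g(1)-c_0-\ell(1)+M\ell(0),$$
with equality for the ETF.

Such an $\ell$ exists when $g$ is convex and nondecreasing. If $\varphi>0$ on $[-1,0)$, its lowest term has even degree, so $\varphi$ is convex on some interval $[-\delta,1]$. On $[-1,-\delta]$ it is bounded away from zero, whereas its tangent at $t_M$ tends to zero uniformly. For large $M$, that tangent therefore lies below $\varphi$ on $[-1,1]$. Adding $c_1t$ with $c_1>0$ gives the required $\ell$.

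Part (c) follows from (a), (b) and Lemma 3. ∎

For example, a convex nondecreasing $\sigma$ has a convex nondecreasing kernel, because $g^{(j)}(t)=\mathbb E\,\sigma^{(j)}(X)\sigma^{(j)}(Y)$ for standard Gaussians with correlation $t$. Here $\sigma''$ is read as a measure. Condition (i) of Lemma 3 is immediate when $\varphi$ is even, as for ReLU and softplus. It also holds when $\mathbb E(\sigma'')^2\le4(\mathbb E\sigma'')^2$, since then
$$\sum_{k\ge3}c_k\le\tfrac16\operatorname{Var}\sigma''\le\tfrac12(\mathbb E\sigma'')^2=c_2.$$
This covers squared ReLU. It covers ELU as well, for which $0\le\sigma''\le1$ and $\mathbb E\sigma''=\sqrt e\,\mathbb P(X>1)>1/4$. For all these activations the ETF is optimal at every width.

## V. Ramanujan frames

We now cross the boundary of the ETF region. Fix $s\in(0,1/2)$ and put
$$q(t)=t^2(t+s)^2=s^2t^2+2st^3+t^4,\qquad\Delta=1+\frac1{4s^2}>2.$$
Note that $1/s=2\sqrt{\Delta-1}$. Under $\varphi=q+\eta t^3$ with $\eta>0$, each pair of neurons with inner product $-s$ lowers the energy. Lemma 4 thus favors large regular graphs of the highest degree compatible with $\lambda_2\le1/s$. To prove that nothing else does better, we first show that every competitive configuration contains a graph.

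**Lemma 5 (Extracting a graph).** Consider configurations with $M\to\infty$ and $K_q\le q(1)+o(1)$. There are sets $S$ of $M-o(M)$ indices and graphs $H$ on $S$ such that
$$\max_{i\in S}|b_i-1|\to0,\qquad\max_{i,j\in S}|A_{ij}-(I-sH)_{ij}|\to0,\tag{6}$$
$$K_{t^3}\ge1-s^3\,\frac{2e(H)}{M}-o(1).\tag{7}$$

*Proof.* The hypothesis gives $\|T_k\|^2=O(M)$ for $k=2,3,4$. Since $q$ is admissible, the set $Z=\{i:b_i\le0\}$ has $o(M)$ elements. Its coefficients may still be very large, so we remove it by a projection.

*Step 1: removing the nonpositive coefficients.* Let $\Pi_1$ and $\Pi_2$ be the orthogonal projections onto the spans of $\{v_i\}_{i\in Z}$ and $\{v_i^{\otimes2}\}_{i\in Z}$. Put
$$u_i=(I-\Pi_1)v_i,\qquad U_{ij}=\langle u_i,u_j\rangle,\qquad x_i=U_{ii}\in[0,1].$$
View $T_2$ and $T_4$ as symmetric operators on $\mathbb R^d$ and $\mathbb R^d\otimes\mathbb R^d$. Both have trace $M$, and $|\operatorname{tr}\Pi_kT_{2k}|\le|Z|^{1/2}\|T_{2k}\|=o(M)$ for $k=1,2$. Hence
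$$\sum_ib_ix_i=M+o(M),\qquad\sum_ib_i\|(I-\Pi_2)v_i^{\otimes2}\|^2=M+o(M).\tag{8}$$
The terms with $i\in Z$ vanish in both sums. The range of $\Pi_2$ lies in that of $\Pi_1\otimes\Pi_1$, so
$$\|(I-\Pi_2)v_i^{\otimes2}\|^2\ge1-(1-x_i)^2=x_i+x_i(1-x_i).$$
Subtracting the two identities in (8) yields
$$\sum_ib_ix_i(1-x_i)=o(M),\tag{9}$$
and all terms of this sum are nonnegative.

*Step 2: finding the graph.* The tensor $T_k'=\sum_ib_iu_i^{\otimes k}$ is an orthogonal projection of $T_k$. Since $q$ has nonnegative coefficients,
$$\sum_{i,j}b_ib_jq(U_{ij})\le q(1)M+o(M).\tag{10}$$
Every term on the left is nonnegative, because $u_i=0$ for $i\in Z$. The $i$-th diagonal term is $q(1)y_i^2$, where
$$y_i=b_ix_i\,\frac{x_i+s}{1+s}=b_ix_i-\frac{b_ix_i(1-x_i)}{1+s}.$$
By (8) and (9), $\sum_iy_i=M+o(M)$. So (10) gives
$$q(1)\sum_i(y_i-1)^2+\sum_{i\ne j}b_ib_jq(U_{ij})=o(M).\tag{11}$$
Define
$$\epsilon_i=(y_i-1)^2+b_ix_i(1-x_i)+\sum_{j\ne i}b_ib_jq(U_{ij})\ge0.$$
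Choose positive $\delta\to0$ with $\sum_i\epsilon_i\le\delta^2M$, and let $S=\{i:\epsilon_i\le\delta\}$. This set misses at most $\delta M$ indices. Uniformly on $S$ we have $y_i\to1$. Since $b_ix_i\ge y_i$, it follows that $x_i\to1$, and then that $b_i\to1$.

Join distinct $i,j\in S$ in $H$ when $U_{ij}<-s/2$, and put $B=I-sH$. For $i\ne j$, the entry $B_{ij}$ is a root of $q$ nearest to $U_{ij}$, and the other root is at distance at least $s/2$. So $q(U_{ij})\ge\frac{s^2}4(U_{ij}-B_{ij})^2$, and therefore
$$\max_{i\in S}\sum_{j\in S}(U_{ij}-B_{ij})^2\to0.\tag{12}$$
Together with $|A_{ij}-U_{ij}|\le\sqrt{(1-x_i)(1-x_j)}$, this proves (6).

*Step 3: the cubic term.* By (11) and $y_i^2\le2+2(y_i-1)^2$,
$$2s\Big\|\sum_{i\notin S}b_iu_i^{\otimes3}\Big\|^2\le\sum_{i,j\notin S}b_ib_jq(U_{ij})=o(M).\tag{13}$$
On $S$ we have $\sum_{i,j\in S}U_{ij}^2\le(1+o(1))\|T_2'\|^2=O(M)$. By (12), also $\sum_{i,j}B_{ij}^2=O(M)$. Using (12), $b_i\to1$ and $|a^3-c^3|\le\frac32|a-c|(a^2+c^2)$, we obtain
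$$\Big\|\sum_{i\in S}b_iu_i^{\otimes3}\Big\|^2=\sum_{i,j\in S}B_{ij}^3+o(M)=M-2s^3e(H)+o(M).$$
This quantity is $O(M)$, so by (13) it equals $\|T_3'\|^2+o(M)$. Now (7) follows from $\|T_3\|\ge\|T_3'\|$. ∎

Positive semidefiniteness of $A$ limits the number of edges of $H$. We use two published results.

- **Jiang** [13, Theorem 1 and Lemma 3]. If a finite graph $C$ has minimum degree at least two, then for every $r\ge1$ some ball of radius $r$ in $C$ has largest eigenvalue at least
$$\frac{\cos(\pi/(r+2))}{e(C)}\sum_{v\in C}\deg v\,\sqrt{\deg v-1}.$$
- **Abért, Glasner and Virág** [14, Theorem 5]. Let $D\ge3$. A $D$-regular unimodular random graph that is almost surely infinite, with adjacency spectral radius at most $2\sqrt{D-1}$, is almost surely the $D$-regular tree.

**Lemma 6 (Counting the edges).** The graphs of Lemma 5 satisfy $2e(H)\le\Delta M+o(M)$. Suppose that $\Delta$ is an integer and $2e(H)=\Delta M+o(M)$. Then, for each fixed $r$, all but $o(M)$ vertices have the same ball of radius $r$ as the $\Delta$-regular tree.

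*Proof.* Fix an integer $m$. By (6) and $A\succeq0$, every subgraph of $H$ with at most $m$ vertices has
$$\lambda_1\le1/s+o(1)=2\sqrt{\Delta-1}+o(1),\tag{14}$$
uniformly over these subgraphs. A star with $\lfloor s^{-2}\rfloor+1$ leaves violates (14). So all degrees are eventually at most $s^{-2}$.

Repeatedly delete vertices of degree at most one. Let $C$ be the remaining graph, possibly empty, and let $n_0$ be the number of deleted vertices. Each deletion removes at most one edge, so
$$2e(H)-\Delta|S|\le\sum_{v\in C}(\deg_Cv-\Delta)-(\Delta-2)n_0.\tag{15}$$
Put $\psi(x)=x(\sqrt{x-1}-\sqrt{\Delta-1})$. Balls of fixed radius have bounded size. Applying Jiang's bound and (14) with arbitrarily large $r$ therefore gives $\sum_{v\in C}\psi(\deg_Cv)\le o(M)$.

The function $\psi$ is strictly convex on $[2,\infty)$, with $\psi(\Delta)=0<\psi'(\Delta)$. Hence $\chi(x)=\psi(x)/\psi'(\Delta)-(x-\Delta)$ is nonnegative there and vanishes only at $\Delta$. Inequality (15) becomes
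$$2e(H)-\Delta|S|\le o(M)-\sum_{v\in C}\chi(\deg_Cv)-(\Delta-2)n_0.$$
This proves the first claim.

In the equality case, $n_0=o(M)$ and all but $o(M)$ vertices of $C$ have $\deg_Cv=\Delta$. Since degrees are bounded, all but $o(M)$ vertices have degree $\Delta$ in $H$. Every subsequential Benjamini–Schramm limit is thus a $\Delta$-regular unimodular random graph. By (14), its finite subgraphs have $\lambda_1\le2\sqrt{\Delta-1}<\Delta$. So the limit is infinite, with spectral radius at most $2\sqrt{\Delta-1}$. By [14] it is the tree, which is the second claim. ∎

We can now prove the main result. Fix $c_0,c_1>0$ and $\tau\ge0$, and consider the activations with
$$\varphi_\eta(t)=q(t)+\tau(1+t)q(t)+\eta t^3,\qquad\eta\ge-2s.$$
They are quartic when $\tau=0$. When $\tau>0$, $|\eta|\le1$ and $c_1$ is large, the choice $\hat\sigma_k=\sqrt{c_k}$ gives a strictly increasing quintic. Write $\kappa(\eta)$ for the normalized optimal loss. The corresponding value for the ETF is $\varphi_\eta(1)$.

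**Theorem 2 (The phase next to the ETF region).**

(a) For $\eta<0$, the ETF maximizes (1) for all large $M$. For $\eta>0$, it is suboptimal for all large $M$.

(b) As $\eta\downarrow0$,
$$\lfloor\Delta\rfloor\le\frac{\varphi_\eta(1)-\kappa(\eta)}{s^3\eta}\le\Delta+o(1).$$
In particular, if $s=1/(2\sqrt{D-1})$ for an integer $D\ge3$, then
$$\kappa(\eta)=\varphi_\eta(1)-Ds^3\eta+o(\eta).$$
Frames of $D$-regular Ramanujan graphs have limiting energy $\varphi_\eta(1)-Ds^3\eta$.

(c) Let $s=1/(2\sqrt{D-1})$ for an integer $D\ge3$. For all $\epsilon>0$ and $r\ge1$, there is $\eta_0>0$ with the following property. Suppose that $0<\eta<\eta_0$ and that a configuration of width $M\ge1/\eta$ has $K\le\kappa(\eta)+\eta^2$. Then there is a graph $H$ on a set $S$ of its neurons such that

- $|b_i-1|\le\epsilon$ and $|\langle v_i,v_j\rangle-(I-sH)_{ij}|\le\epsilon$ for all $i,j\in S$;
- at least $(1-\epsilon)M$ vertices of $H$ have the same ball of radius $r$ as the $D$-regular tree.

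*Proof.* For $\eta<0$ we have $\varphi_\eta>0$ on $[-1,0)$, while $\varphi_\eta(-s)=-s^3\eta$ for every $\eta$. So (a) follows from Lemma 3 and Theorem 1.

There are arbitrarily large $\lfloor\Delta\rfloor$-regular graphs with $\lambda_2\le2\sqrt{\lfloor\Delta\rfloor-1}\le1/s$. For degree two take cycles, and otherwise take the graphs of [15]. Lemma 4 now gives the left inequality in (b) and the energy of Ramanujan frames.

For the converse, take any sequence $\eta\downarrow0$ and any configurations with $M\ge1/\eta$ and $K\le\kappa(\eta)+\eta^2$. They exist by Lemma 1(b). Since $(1+t)q$ is admissible,
$$K\ge K_q+2\tau q(1)+\eta K_{t^3}.\tag{16}$$
Moreover $K\le\varphi_\eta(1)+\eta^2$, where $\varphi_\eta(1)=(1+2\tau)q(1)+\eta$. Hence $K_q\le q(1)+\eta+\eta^2$, and Lemmas 5 and 6 apply. Inserting $K_q\ge q(1)$ and (7) into (16) gives
$$K\ge\varphi_\eta(1)-s^3\eta\,\frac{2e(H)}M-o(\eta).\tag{17}$$
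Consequently,
$$\lfloor\Delta\rfloor\le\frac{\varphi_\eta(1)-\kappa(\eta)}{s^3\eta}\le\frac{2e(H)}M+o(1)\le\Delta+o(1),$$
which proves (b).

If $\Delta=D$, this chain forces $2e(H)/M\to D$. By (6) and Lemma 6, both conclusions of (c) then hold far enough along the sequence. As the sequence was arbitrary, (c) follows. ∎

Since $\kappa_M\to\kappa$, part (c) describes every optimal network of large width for each *fixed* activation with $0<\eta<\eta_0$.

Repeating small patterns cannot achieve this optimum. Suppose that the neurons split into mutually orthogonal groups of bounded size and that $K\le\varphi_\eta(1)$. As $\eta\downarrow0$ and $M\to\infty$, (6) shows that the components of $H$ have bounded size. By (14), their average degree is at most $2\sqrt{D-1}+o(1)$. By (17), such networks obtain at most a fraction $2\sqrt{D-1}/D+o(1)$ of the possible improvement over the ETF.

Finally, moving the activation by $O(1/M)$ from the boundary makes the description exact. Fix an integer $D\ge3$, let $s=1/(2\sqrt{D-1})$, and take $\theta>0$ from (3). Define
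$$g_M(t)=1+t+w(t),\qquad w(t)=(t-\alpha)^2(t+\beta)^2,\qquad\alpha=\frac{\theta}{1+\theta},\quad\beta=\frac{s-\theta}{1+\theta}.$$
The coefficients of $g_M$ tend to those of $1+t+q(t)$. So for large $M$, it is the kernel of a quartic activation.

**Theorem 3 (Exact optimizers).** For every $D\ge3$ there is $M_0$ with the following property. If $M\ge M_0$ and a $D$-regular Ramanujan graph on $M$ vertices exists, then $V$ maximizes (1) for the kernel $g_M$ if and only if its Gram matrix is $A_H$ for such a graph $H$.

*Proof.* We have $K=K_t+K_w-Mw(0)$. If all $b_i$ are positive, then $w\ge0$ gives
$$K\ge K^*:=w(1)-Mw(0).$$
Equality holds exactly when $b=\mathbf 1$, $A\mathbf 1=0$, and all off-diagonal entries of $A$ lie in $\{\alpha,-\beta\}$. The last condition says that $A=(I-sH+\theta J)/(1+\theta)$ for some graph $H$. Then $A\mathbf 1=0$ says that $H$ is $D$-regular, and $A\succeq0$ says that it is Ramanujan.

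It remains to show that, for large $M$, every configuration with $P\le M-1$ has $K>K^*$. Suppose this fails along a sequence $M\to\infty$. The terms of $g_M$ of degree at least two can be written as $\tilde q(t)+\eta t^3$, where
$$\tilde q(t)=t^2(t+\tilde s)^2,\qquad\tilde s=\sqrt{(\beta-\alpha)^2-2\alpha\beta},\qquad\eta=2(\beta-\alpha-\tilde s).$$
Here $\tilde s=s+O(1/M)$ and $0<\eta=O(1/M)$. Since $K^*$ is the energy of a Ramanujan frame, (4) gives
$$K^*=\tilde q(1)+\eta(1-Ds^3)+\frac{s^2(sD-1)^2}{M}+O(M^{-2}).\tag{18}$$
From $K_{\tilde q}\le K\le K^*$ we get $K_{t^k}=O(1)$ for $k=2,3,4$, and hence $K_q\le q(1)+o(1)$. Lemmas 5 and 6 give $K_{t^3}\ge1-Ds^3-o(1)$. Applying (2) to $\tilde q$ with $P\le M-1$, we obtain
$$K\ge\tilde q(1)+\eta(1-Ds^3)+\frac{(1+s)^2-o(1)}{M}.$$
Since $0<s(sD-1)<s^2D\le3/8$, this exceeds (18) for large $M$, a contradiction. ∎

The required graphs exist for infinitely many $M$ by [15]. The preprint [17] gives them for all large $M$ with $DM$ even.

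## VI. Conclusion

For polynomial activations of degree at most five, the ETF is asymptotically optimal exactly as long as the kernel stays above its tangent at zero. Just past the boundary points studied here, the optimal loss is governed by the Alon–Boppana bound, and near-optimal networks are mostly locally tree-like.

Theorem 2 is sharp to first order in $\eta$, and the activation in Theorem 3 depends on the width. The exact value of $\kappa(\eta)$ for fixed $\eta>0$ remains open. So does the question of whether $\varphi\ge0$ implies asymptotic optimality of the ETF in every degree.
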